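# Softmax Factorizations Keep One Community per Vertex: A Pythagorean Law for Overlapping Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stolman, Levy, Seshadhri and Sharma showed that a softmax factorization can represent many small disjoint communities, although slight noise destroys the representation. The communities in their data overlap. We determine how much overlap a factorization can represent whenever the overlaps have no dense spots, as is the case for random overlaps. In any dimension, each vertex $i$ behaves as if it had loadings $a_{iC}$ on its communities, with $\sum_C a_{iC}^2\le1$. Almost every pair $i,j\in C$ has mutual softmax probability at most $n^{a_{iC}a_{jC}-1+o(1)}$. Conversely, dimension $O(\log n)$ attains any choice of loadings, up to an arbitrarily small loss in the exponent. It follows that, even without noise, almost every vertex keeps at most one community at any probability threshold above $n^{-0.29}$. The critical exponent is exactly $1-1/\sqrt2$. We prove the same law for mutual top-$K$ retrieval by dot product, with the exponent replaced by the optimal correlation of a spherical code.

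## 1 Introduction

A graph embedding assigns a vector to each vertex, in the hope that dot products will reveal which vertices belong together. Stolman, Levy, Seshadhri and Sharma [SLSS22] tested this hope on the task of deciding whether two vertices share a community, and found that popular embeddings do poorly. They proved that softmax factorizations *can* represent small communities, and proposed instability under noise as the explanation for the failure.

Their construction gives all members of a community the same vector, so the communities must be disjoint. In their real datasets, however, communities are publication venues and product categories, and one vertex may belong to several. This suggests a question: *how many of its communities can a single vertex keep?*

The obvious attempt gives each community its own direction, and lets each vertex add up the directions of its communities. But such a sum has a much larger dot product with itself than with the vector of a typical co-member, and the softmax magnifies the difference. We show that weighted sums of this kind are nevertheless optimal. Neither extra dimensions nor uneven lengths can do better.

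### 1.1 Formal description of setting

Asymptotic notation refers to $n\to\infty$. Let $V\in\mathbb R^{d\times n}$ have columns $v_1,\dots,v_n$. We consider two ways of reading pairs from $V$.

- **Softmax factorizations:** Let $P=\mathrm{nsm}(V)$, that is, $P_{ij}=\exp(v_i\cdot v_j)/Z_i$ with $Z_i=\sum_{l=1}^n\exp(v_i\cdot v_l)$. Following [SLSS22], $(i,j)$ is a *potential community pair* at threshold $\varepsilon$ if $P_{ij},P_{ji}\ge\varepsilon$.
- **Dot-product retrieval:** For $1\le K\le n-2$, let $\tau_i$ be the $(K+1)$st largest of the numbers $v_i\cdot v_l$, $l\ne i$. Vertex $i$ *lists* $j\neq i$ if $v_i\cdot v_j>\tau_i$. Two vertices that list each other form a *mutual top-$K$ pair*.

**Communities:** A *community system* $\mathcal C$ is a family of nonempty subsets of $[n]$, each of size at most $b=n^{o(1)}$. Every vertex lies in at most $k$ of them, where $k$ is fixed. We call $\mathcal C$ *scattered* if there is a constant $R$ such that, uniformly over subfamilies $\mathcal A\subseteq\mathcal C$,
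$$\sum_{C\ne D\in\mathcal A}|C\cap D|\le \frac Rn\Big(\sum_{C\in\mathcal A}|C|\Big)^2+o(n).\tag{1}$$
In words, no group of communities overlaps much more than it would by chance. The basic example consists of $k$ independent random partitions into blocks of size $b$, where $b\to\infty$ arbitrarily slowly (§3).

Some hypothesis is needed. If the communities are the rows and columns of disjoint $b\times b$ grids, a factorization can treat each grid as a single block.

**Recall:** Given a set $H$ of pairs, the *recall* of $i$ in a community $C\ni i$ is the fraction of $j\in C$ with $(i,j)\in H$. For a function $f$ of triples $(C,i,j)$ with $i,j\in C$, write
$$\langle f\rangle=\frac1n\sum_{C\in\mathcal C}\frac1{|C|}\sum_{i,j\in C}f(C,i,j).$$
The *weight* of a set of triples is $\langle\cdot\rangle$ of its indicator, and the total weight is at most $k$. We define $\mathrm{rec}(H)=\langle 1_H\rangle$. This is the number of communities that an average vertex keeps, counted fractionally.

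### 1.2 Main results

**A law for softmax factorizations:** On a scattered system, every factorization is dominated by one in which each vertex divides a unit of squared length among its communities (Theorem 2.2). Stolman et al. consider thresholds $\varepsilon$ that are constant or inverse polylogarithmic. At such thresholds, almost every vertex keeps at most one community, whatever the dimension.

**Sharp thresholds:** Take $k$ random partitions, $\varepsilon=n^{-\alpha}$ and $2\le m\le k$. Theorem 3.2 gives the critical value of $\alpha$ for three goals. Below it the goal is impossible in every dimension, and above it dimension $O(\log n)$ suffices.

| Goal | Critical $\alpha$ |
|---|---|
| $\Omega(n)$ vertices have recall $\Omega(1)$ in $m$ communities | $1-1/\sqrt m$ |
| An average vertex keeps $m-o(1)$ communities | $1-1/m$ |
| For $k=2$, an average vertex keeps $1+\Omega(1)$ communities | $(3-\sqrt5)/2$ |

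**A law for retrieval:** The same budget constrains mutual top-$K$ pairs, for vectors of arbitrary lengths (Theorem 2.3). For $K=n^{o(1)}$, almost every vertex keeps at most one community when $d\le1.25\log_2n$. A second one becomes possible by $d=2.01\log_2n$.

### 1.3 Related Work

The closest work is [SLSS22]. Its negative result for the softmax requires a perturbation of the vectors, whereas ours concerns the vectors themselves. Seshadhri et al. [SSSG20] rule out low-rank representations of triangle-rich graphs by truncated dot products. Recovery guarantees for DeepWalk and node2vec [HB24, DMW23] concern block models with disjoint communities.

Factorizations that are not positive semidefinite are known to be more expressive [DA21]. In particular, Chanpuriya et al. [CMST20, CRR+21] represent every sparse graph exactly in low rank. Recent work on retrieval [BBKP26] likewise allows separate query and document vectors. Our impossibility results concern the model of [SLSS22], with one vector per vertex.

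The Poincaré inequality for expanders [LLR95] controls an average over all edges. We need to control embeddings that abandon some pairs completely in order to save others. For Euclidean nearest-neighbor graphs, separator theorems [MTTV97] give an obstruction in low dimension. Theorem 2.3 treats dot products and gives a tradeoff for each vertex throughout the range $d=\Theta(\log n)$.

Several ingredients are borrowed. Products of loadings are the modeling assumption of BigCLAM [YL13]; here they are a conclusion. Condition (1) is a form of upper uniformity [Koh97]. The first half of Lemma 4.3 is a local-to-global correlation bound in the spirit of [BRS11]. We also use Schoenberg's Gaussian kernel [Sch38], random hyperplanes [GW95], and conformal centering [MTTV97, ST07].

## 2 Mathematical results and interpretation

**Definition 2.1.** *Loadings* are numbers $a_{iC}\ge0$, for $i\in C\in\mathcal C$, such that $\sum_{C\ni i}a_{iC}^2\le1$ for every vertex $i$.

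**The law for softmax factorizations:** Define the *strength* of a pair by
$$\sigma_{ij}=1+\log_n\min(P_{ij},P_{ji}).$$
Thus $(i,j)$ is a potential community pair at threshold $n^{\rho-1}$ exactly when $\sigma_{ij}\ge\rho$. We write $x^+=\max(x,0)$.

**Theorem 2.2.** *Let $\mathcal C$ be scattered.*

*(i) For any loadings and any fixed $\delta\in(0,1)$, there is a $V$ with $d=O(\delta^{-2}\log n)$ such that, for large $n$, all triples satisfy $\sigma_{ij}\ge a_{iC}a_{jC}-\delta$.*

*(ii) For any $V$, of any dimension, there are loadings such that $\big\langle(\sigma_{ij}-a_{iC}a_{jC})^+\big\rangle=o(1)$.*

**The law for retrieval:** Let $A(d,\rho)$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise dot products at most $\rho$.

**Theorem 2.3.** *Let $\mathcal C$ be scattered, fix $\rho\in(0,1)$, and let $H$ denote the set of mutual top-$K$ pairs.*

*(i) Suppose $n(1-\rho^2)^{d/2}\to0$ and $K\ge kb$. For any loadings and any fixed $\delta>0$, there is a $V\in\mathbb R^{d\times n}$ for which the triples with $i\neq j$, $a_{iC}a_{jC}\ge\rho+\delta$ and $(i,j)\notin H$ have weight $o(1)$.*

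*(ii) Suppose $K\cdot A(d,\rho)=o(n)$. For any $V\in\mathbb R^{d\times n}$, there are loadings such that $\big\langle 1_H\,(\rho-a_{iC}a_{jC})^+\big\rangle=o(1)$.*

For $K=n^{o(1)}$, the gap between the two parts is the gap between random and optimal spherical codes. We do not close it.

Theorem 2.2 uses the diagonal term in $Z_i$. If that term is deleted, every potential community pair is still a mutual top-$\lfloor1/\varepsilon\rfloor$ pair. So Theorem 2.3 shows that this change does not remove the obstruction in low dimension.

**One community per vertex:** Both theorems have the following consequence.

**Corollary 2.4.** *Let $\mathcal C$ be scattered and fix $\rho\in(0,1)$. Let $H$ be either the set of potential community pairs at a threshold $\varepsilon\ge n^{\rho-1}$, or the set of mutual top-$K$ pairs with $K\cdot A(d,\rho)=o(n)$.*

*(a) Each vertex can select at most $\lfloor1/\rho^2\rfloor$ of its communities so that the recalls of all unselected memberships sum to $o(n)$. For $\rho>1/\sqrt2$, this is one community.*

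*(b) $\mathrm{rec}(H)\le1/\rho+o(1)$.*

*Proof.* Take the loadings from part (ii) of the relevant theorem. Fix $0<\rho'<\rho$, and call a triple *strong* if $a_{iC}a_{jC}\ge\rho'$. By Markov's inequality, the triples with $(i,j)\in H$ that are not strong have weight $o(1)$.

For (a), choose $\rho'$ so that $\lfloor1/\rho'^2\rfloor=\lfloor1/\rho^2\rfloor$, and let $i$ select the communities with $a_{iC}\ge\rho'$. Every strong triple comes from a selected membership.

For (b), Cauchy–Schwarz gives $\langle a_{iC}a_{jC}\rangle\le\frac1n\sum_C\sum_{i\in C}a_{iC}^2\le1$. So the strong triples have weight at most $1/\rho'$. Now let $\rho'\to\rho$. ∎

**Hadamard products escape the law:** The experiments in [SLSS22] also use scores $\beta\cdot(v_i\circ v_j)$. The polynomial constructions of [CMST20, CRR+21] show that these have no such limit. Given $k$ partitions, let $\pi_\ell(i)$ be the index of the block of $i$ in the $\ell$th one. The symmetric matrix
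$$-\ln n\prod_{\ell=1}^k(\pi_\ell(i)-\pi_\ell(j))^2$$
has rank at most $3^k$. Diagonalizing it expresses it as a Hadamard score in that dimension. Its entries are $0$ for co-members and at most $-\ln n$ otherwise. It therefore ranks perfectly, and its softmax gives every co-member probability at least $1/(kb+1)$.

### 2.1 Proof ideas

Call vectors $u_1,\dots,u_n$ *spread* if $\|u_i\|\le1$ for all $i$ and $\sum_{i,j}|u_i\cdot u_j|=o(n^2)$. For spread vectors, the law is the Pythagorean theorem. Dot products inside a community are captured by a few principal directions of that community. Condition (1) forces the principal directions of overlapping communities to be nearly orthogonal. The loading $a_{iC}$ is then essentially the length of the projection of $u_i$ onto the directions of $C$.

Most of the work is to replace an arbitrary $V$ by spread vectors without losing any constant factor. For the softmax, we take a tiny entrywise power of the symmetrized matrix, which is still positive semidefinite, and remove its top eigenvectors.

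For retrieval, the vectors may form clusters at many scales. We center them by a Lorentz transformation, remove the top eigenvectors, cut by a random hyperplane, and recurse. The pairs likely to be cut are those that retain a long component after the removal. That component compensates for the cut.

## 3 Overlapping block models

Call $k$ partitions of $[n]$ into blocks of size $b$ *crossed* if
$$\big|\,|B\cap B'|-|B||B'|/n\,\big|\le n/\sqrt b\tag{2}$$
whenever $B$ is a union of blocks of one partition and $B'$ is a union of blocks of another. In this section $b\to\infty$ and $b=n^{o(1)}$.

**Lemma 3.1.** *Independent uniformly random partitions are crossed with probability $1-o(1)$. Crossed partitions form a scattered system.*

*Proof.* For fixed sets of block indices, $|B\cap B'|$ is hypergeometric. By Hoeffding's inequality, (2) fails with probability at most $2e^{-2n/b}$. A union bound over at most $k^24^{n/b}$ choices proves the first claim. Summing (2) over pairs of partitions gives (1) with $R=1$. ∎

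**Theorem 3.2.** *Consider $k$ crossed partitions and the threshold $\varepsilon=n^{\rho-1}$, for fixed $\rho\in(0,1)$. Let $2\le m\le k$ and $\varphi=(\sqrt5-1)/2$.*

*(a) If $\rho<1/\sqrt m$, some softmax factorization gives $\Omega(n)$ vertices recall $\Omega(1)$ in $m$ communities each. If $\rho>1/\sqrt m$, none does.*

*(b) If $\rho<1/m$, some softmax factorization has $\mathrm{rec}\ge m-o(1)$. If $\rho>1/m$, none does.*

*(c) Let $k=2$. The largest possible value of $\mathrm{rec}$ is at least $5/4-o(1)$ if $\rho<\varphi$, and is $1+o(1)$ if $\rho>\varphi$.*

*All the constructions have $d=O(\log n)$.*

*Proof.* For the constructions, Theorem 2.2(i) reduces the task to choosing loadings. A *generalist* puts $1/\sqrt m$ on each of its first $m$ communities. A *specialist* puts $1$ on one of them.

For (b), make every vertex a generalist. For (a), independently make each vertex a generalist with probability $1/2$, and otherwise a uniformly random kind of specialist. Since $b\to\infty$, almost every generalist has recall at least $1/(2m)-o(1)$ in each of its $m$ communities. The negative statements in (a) and (b) follow from Corollary 2.4.

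For (c), the loadings $(1,0)$ give $\mathrm{rec}\ge1-o(1)$ for every $\rho<1$. If $\rho<\varphi$, let $B$ be the union of half the blocks of the second partition. Give its vertices the loadings $(\varphi,\sqrt\varphi)$, which is allowed because $\varphi^2+\varphi=1$. Give all other vertices $(1,0)$. The second partition contributes $1/2-o(1)$. In the first partition, every pair survives unless both ends lie in $B$. By (2), almost every block of the first partition has a $1/2+o(1)$ fraction of its vertices in $B$. So this partition contributes $3/4-o(1)$.

Now suppose $\rho>\rho'>\varphi$. As in Corollary 2.4, it suffices to bound the weight of the strong triples. Label a vertex $0$ if both its loadings are at least $\rho'$, label it $1$ if only the first is, and label it $2$ otherwise. Two vertices labeled $0$ have products of loadings at most $1-\rho'^2<\rho'$. Hence a strong triple in partition $\ell$ has labels $\{\ell,\ell\}$ or $\{\ell,0\}$. Call these label pairs *$\ell$-admissible*.

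In a $2\times2$ array of labels, the number of $1$-admissible rows plus the number of $2$-admissible columns is at most two. Indeed, if both rows are admissible, then the label $2$ is absent and neither column is admissible. The case of two admissible columns is symmetric.

To use this, pick a uniformly random vertex. Let $\Lambda$ be its label, and let $X$ and $Y$ be the distributions of labels in its two blocks. The strong triples have weight at most
$$\mathbb E[X_1^2+2X_1X_0]+\mathbb E[Y_2^2+2Y_2Y_0].\tag{3}$$
By compactness, it suffices to show that (3) is at most $1$ for every subsequential weak limit of $(X,Y,\Lambda)$. In such a limit, $X$ and $Y$ are independent, by (2). The identity $\mathbb E[\psi(X)(1_{\Lambda=\ell}-X_\ell)]=0$, for continuous $\psi$, passes to the limit. So the law of $\Lambda$ given $X$ is $X$, and likewise for $Y$.

Draw independent copies $X^{(1)},X^{(2)},Y^{(1)},Y^{(2)}$. Fill the entries $(r,c)$ of an array independently, using the law of $\Lambda$ given $(X,Y)=(X^{(r)},Y^{(c)})$. Given $X^{(r)}$, row $r$ consists of two independent samples from $X^{(r)}$, and the analogous statement holds for columns. The expected number of admissible rows and columns is therefore twice (3). It is at most two. ∎

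**Consequences for retrieval:** The Kabatiansky–Levenshtein bounds [KL78] state that $\limsup_{d\to\infty} d^{-1}\log_2A(d,\rho)$ is at most $-\frac12\log_2(1-\rho)-0.099$ for $\rho\ge1/2$, and is $O(\rho^2\log(1/\rho))$ as $\rho\to0$. Let $kb\le K=n^{o(1)}$.

At $\rho=0.71$ the first bound is below $0.795$. So Corollary 2.4 allows only one community per vertex when $d\le1.25\log_2n$. When $d\ge2.01\log_2n$, Theorem 2.3(i) with the loadings from (a) gives $\Omega(n)$ vertices recall $\Omega(1)$ in two communities.

For large fixed $k$, Corollary 2.4(b) with $\rho=2/k$ shows that keeping nearly all $k$ communities requires $d=\Omega(k^2\log n/\log k)$. Theorem 2.3(i) achieves this with $d=O(k^2\log n)$.

## 4 Proof of the law for softmax factorizations

We begin with the construction.

*Proof of Theorem 2.2(i).* Let $x_i=\sum_{C\ni i}a_{iC}e_C$, where the $e_C$ are orthonormal. The Johnson–Lindenstrauss lemma [JL84] gives vectors $x_i'$ in dimension $O(\delta^{-2}\log n)$ with the same dot products, up to an additive $\delta/3$. Put $v_i=\sqrt{\ln n}\,x_i'$.

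For each $i$, at most $kb$ of the numbers $x_i\cdot x_l$ are nonzero, and all are at most $1$. So $Z_i\le(kb+1)n^{1+\delta/3}$. For $i,j\in C$ we have $x_i\cdot x_j\ge a_{iC}a_{jC}$. Hence $\sigma_{ij}\ge a_{iC}a_{jC}-2\delta/3-\log_n(kb+1)$, and the last term is $o(1)$. ∎

The following elementary decomposition is used in both impossibility proofs.

**Lemma 4.1.** *Let $x_1,\dots,x_m$ be unit vectors, let $L$ be a positive integer, and let $0<\eta\le1$. There is a subspace such that the components $p_i$ of $x_i$ in it, and $y_i$ orthogonal to it, satisfy $\sum_{i,j}|y_i\cdot y_j|\le m^2/\sqrt L$. Moreover, the indices split into at most $Q=(5/\eta)^L$ cells, with $\|p_i-p_j\|\le\eta$ within each cell.*

*Proof.* Use the span of the top $L$ eigenvectors of $\sum_ix_ix_i^T$, or the whole space if its dimension is smaller. The remaining eigenvalues are at most $m/L$ and sum to at most $m$. So $\sum_{i,j}(y_i\cdot y_j)^2\le m^2/L$, and Cauchy–Schwarz gives the first claim. The cells come from an $\eta/2$-net of the unit ball of the subspace. ∎

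**Lemma 4.2.** *For any $V$, there are spread vectors $u_i$ and numbers $\xi_i\ge0$ with $\sum_i\xi_i=o(n)$ such that $\sigma_{ij}\le u_i\cdot u_j+\xi_i+\xi_j$ for all $i,j$.*

*Proof.* Fix $t\in(0,1/4)$. Put $e_{ij}=-\log_n\sqrt{P_{ij}P_{ji}}\ge0$, so that $\sigma_{ij}\le1-e_{ij}$. The matrix
$$\exp(-te_{ij})=(Z_iZ_j)^{-t/(2\ln n)}\exp(t\,v_i\cdot v_j/\ln n)$$
is positive semidefinite by the Schur product theorem, and its diagonal entries are at most $1$. Raising them to $1$, we obtain unit vectors with $x_i\cdot x_j=\exp(-te_{ij})$ for $i\ne j$.

By the AM–GM inequality, $\sum_{i,j}\sqrt{P_{ij}P_{ji}}\le n$. So at most $n^{2-t}$ ordered pairs have $e_{ij}<1-t$. All other pairs with $i\neq j$ satisfy
$$x_i\cdot x_j\le e^{-t(1-t)}\le1-t+\tfrac32t^2 .$$

Apply Lemma 4.1 with $L=\lceil t^{-4}\rceil$ and $\eta=t^2/8$. Call a vertex *heavy* if its cell has at least $n^{1-t/3}$ vertices. In such a cell, the last inequality holds for all but an $o(1)$ fraction of the pairs. So the cell averages $\bar x,\bar p$ satisfy
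$$\|\bar p\|^2\le\|\bar x\|^2\le1-t+\tfrac32t^2+o(1).$$
Every $i$ in the cell has $\|p_i\|^2\le\|\bar p\|^2+2\eta$. For large $n$, every heavy vertex therefore has
$$\|y_i\|^2=1-\|p_i\|^2\ge t(1-2t).$$

For heavy $i$, put $u_i=y_i/\|y_i\|$ and $\xi_i=2t$. For other $i$, put $u_i=0$ and $\xi_i=1$. If $i\ne j$ are heavy, then
$$te_{ij}\ge1-x_i\cdot x_j\ge\tfrac12\|y_i-y_j\|^2\ge\|y_i\|\|y_j\|(1-u_i\cdot u_j)\ge t(1-2t)(1-u_i\cdot u_j).$$
This gives $\sigma_{ij}\le u_i\cdot u_j+4t$. In all other cases the required inequality follows from $\sigma_{ij}\le1$.

Finally, $\sum_{i,j}|u_i\cdot u_j|\le(2/t)n^2/\sqrt L\le2tn^2$ and $\sum_i\xi_i\le2tn+Qn^{1-t/3}$. How large $n$ must be depends only on $t$, so we may let $t\to0$ sufficiently slowly. ∎

The communities enter only in the next lemma.

**Lemma 4.3.** *If $\mathcal C$ is scattered and $u_1,\dots,u_n$ are spread, there are loadings with $\langle(u_i\cdot u_j-a_{iC}a_{jC})^+\rangle=o(1)$.*

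*Proof.* Let $G_C=\frac1{|C|}\sum_{i\in C}u_iu_i^T$ and $g_{CD}=\operatorname{tr}(G_CG_D)$. Then $g_{CD}\in[0,1]$ is the average of $(u_i\cdot u_j)^2$ over $C\times D$. Hence
$$\sum_{C,D}|C||D|g_{CD}\le k^2\sum_{i,j}(u_i\cdot u_j)^2=o(n^2).$$
We first show that
$$\sum_{C\ne D}|C\cap D|\,g_{CD}=o(n).\tag{4}$$

The matrix $(g_{CD})$ is positive semidefinite with diagonal at most $1$. So we can assign unit vectors to the communities with dot products $g_{CD}$ for $C\ne D$. Fix $T$, and use $T$ independent random hyperplanes through the origin to split the communities into at most $2^T$ groups. Distinct $C,D$ share a group with probability $q_{CD}=(\frac12+\frac1\pi\arcsin g_{CD})^T$. From $g\le\arcsin g\le\pi g/2$ and convexity,
$$2^{-T-1}Tg_{CD}\le q_{CD}\le2^{-T}+g_{CD}.$$
Apply (1) to each group, sum, and take expectations:
$$\sum_{C\ne D}|C\cap D|q_{CD}\le\frac Rn\Big(\sum_{C\ne D}|C||D|q_{CD}+kbn\Big)+o(n)\le2^{-T}Rk^2n+o(n).$$
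So the left side of (4) is at most $2Rk^2n/T+o(n)$. Since $T$ is arbitrary, (4) follows.

Choose a positive $\kappa=o(1)$ such that the left side of (4) is at most $\kappa^3n$. Let $\Pi_C$ project onto the eigenvectors of $G_C$ with eigenvalue at least $\kappa$, so that $\Pi_C\preceq G_C/\kappa$. Let $\omega_i$ be the sum of $\operatorname{tr}(\Pi_C\Pi_D)$ over ordered pairs of distinct communities containing $i$. Then $\sum_i\omega_i\le\kappa^{-2}\cdot\kappa^3n=\kappa n$.

Fix $i$, and concatenate orthonormal bases of the ranges of the $\Pi_C$ with $C\ni i$. Their Gram matrix is $I+E$ with $\|E\|_F^2=\omega_i$. It has the same nonzero eigenvalues as $\sum_{C\ni i}\Pi_C$. Consequently,
$$\sum_{C\ni i}\|\Pi_Cu_i\|^2\le1+\sqrt{\omega_i}.$$
Thus $a_{iC}=\|\Pi_Cu_i\|/(1+\sqrt{\omega_i})^{1/2}$ defines loadings. For $i,j\in C$,
$$u_i\cdot u_j\le a_{iC}a_{jC}+\sqrt{\omega_i}+\sqrt{\omega_j}+|u_i^T(I-\Pi_C)u_j|.$$
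The mean square of the last term over $C\times C$ is the sum of the squares of the eigenvalues of $G_C$ below $\kappa$. This is at most $\kappa\operatorname{tr}G_C\le\kappa$. By Cauchy–Schwarz, $\langle(u_i\cdot u_j-a_{iC}a_{jC})^+\rangle\le3k\sqrt\kappa$. ∎

*Proof of Theorem 2.2(ii).* Combine Lemmas 4.2 and 4.3, noting that $\langle\xi_i+\xi_j\rangle\le\frac{2k}n\sum_i\xi_i=o(1)$. ∎

## 5 Proof of the law for retrieval

*Proof of Theorem 2.3(i).* Extend each $x_i=\sum_{C\ni i}a_{iC}e_C$ to a unit vector, using a new coordinate private to $i$. Let $\Gamma$ be a standard Gaussian matrix with $d$ rows, and put $v_i=\Gamma x_i/\|\Gamma x_i\|$.

If distinct $i,l$ share no community, then $v_i,v_l$ are independent and uniform on the sphere. The standard bound on the area of a cap gives $\Pr[v_i\cdot v_l\ge\rho]\le(1-\rho^2)^{(d-1)/2}=o(1/n)$.

Consider a triple with $i\ne j$ and $a_{iC}a_{jC}\ge\rho+\delta$. Since $d\to\infty$, we have $v_i\cdot v_j>\rho$ with probability $1-o(1)$, uniformly over such triples. With probability $1-o(1)$, the only vertices whose dot product with $v_i$ reaches $\rho$ are co-members of $i$, and likewise for $j$. Each vertex has at most $kb\le K$ co-members, so on these events $(i,j)\in H$. The expected weight of the failing triples is therefore $o(1)$. ∎

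We turn to part (ii). Put $N=(2K+1)A(d,\rho)=o(n)$. Call two distinct vertices *unrelated* if neither lists the other. Each vertex lists at most $K$ others. By Turán's theorem, every set $B$ contains at least $|B|/(2K+1)$ pairwise unrelated vertices. This gives the following bound.

**Packing bound.** *Suppose the vertices of $B$ are assigned vectors $y_i$ in a space of dimension at most $d$, with $y_i\cdot y_j<\rho\|y_i\|\|y_j\|$ for all unrelated $i,j\in B$. Then $|B|\le N$.*

If $v_i=0$, reset $\tau_i$ to $1$, which changes no list. By the packing bound applied to the $v_i$, at most $N$ vertices now have $\tau_i\le0$. Discard them. For the others, put $z_i=\lambda v_i/\sqrt{\tau_i}$. If $\lambda<1$ is close enough to $1$, then
$$z_i\cdot z_j>1\ \text{ for }(i,j)\in H,\qquad z_i\cdot z_j<1\ \text{ for unrelated }i,j.\tag{5}$$

**Lemma 5.1.** *Let $W$ be a set of more than $2N$ undiscarded vertices. There are $x_i\in\mathbb R^d$ and $c_i\in\mathbb R$, for $i\in W$, such that:*

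1. *$\max(\|x_i\|,c_i)=1$ for all $i$, and $\sum_ix_i=0$;*
2. *$x_i\cdot x_j>c_ic_j$ for $(i,j)\in H$, and $x_i\cdot x_j<c_ic_j$ for unrelated $i,j$;*
3. *$c_i>0$ for all but at most $N$ vertices.*

*Proof.* For any unit vector $q_0$, at most $N$ vertices have $q_0\cdot z_i\ge1$. Indeed, if two such vertices are unrelated, then by (5) their components orthogonal to $q_0$ have negative dot product. So the packing bound applies.

For $q$ in the open unit ball, let $\gamma=\sqrt{1-\|q\|^2}$ and
$$w_i=\gamma z_i+\Big(\frac{q\cdot z_i}{1+\gamma}-1\Big)q,\qquad \alpha_i=1-q\cdot z_i .$$
The vector $w_i$ agrees with $z_i-q$ along $q$, and with $\gamma z_i$ orthogonally to $q$. Expanding gives
$$w_i\cdot w_j-\alpha_i\alpha_j=\gamma^2(z_i\cdot z_j-1).$$
If $w_i=0$, then $z_i=q$ and $\alpha_i>0$. So $(x_i,c_i)=(w_i,\alpha_i)/\max(\|w_i\|,\alpha_i)$ is well defined and continuous in $q$. Property 2 follows from (5). Property 3 holds because $c_i\le0$ implies $(q/\|q\|)\cdot z_i\ge1$.

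It remains to choose $q$ so that $F(q)=\sum_ix_i$ vanishes. If $q$ tends to a unit vector $q_0$, then $x_i\to-q_0$ for every $i$ with $q_0\cdot z_i<1$. Hence $\limsup q\cdot F(q)\le2N-|W|<0$. By compactness, $q\cdot F(q)<0$ on the whole sphere $\|q\|=r$, for some $r<1$. Brouwer's theorem gives a zero of $F$ inside this sphere. ∎

**Lemma 5.2.** *There are spread vectors $u_i$ and numbers $\xi_i\ge0$ with $\sum_i\xi_i=o(n)$ such that $u_i\cdot u_j\ge\rho-\xi_i-\xi_j$ for all $(i,j)\in H$.*

*Proof.* Fix $0<s\le\rho/2$. Put $L=\lceil s^{-6}\rceil$, $\eta=\rho s^3/2$, $Q=(5/\eta)^L$ and $\theta_T=4s+(3/4)^T$. We prove the following claim by induction on $T$.

*For every set $W$ of $m$ undiscarded vertices, there are a positive semidefinite matrix $U$ on $W$ with diagonal at most $1$, and numbers $\xi_i\ge0$, such that $U_{ij}\ge\rho-\xi_i-\xi_j$ for all pairs of $H$ in $W$, and*
$$\sum_{i,j}|U_{ij}|\le\theta_Tm^2,\qquad\sum_i\xi_i\le Tsm+2(2^T-1)(Q+1)N.$$

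For $T=0$, take the all-ones matrix and $\xi_i=0$. For $T\ge1$ and $m\le2N$, take $U=0$ and $\xi_i=1$.

Otherwise, apply Lemma 5.1. Extend each $x_i$ shorter than $1$ to a unit vector, using a private coordinate. Dot products between distinct vertices are unchanged, and now $\sum_{i,j}x_i\cdot x_j\le m$. Write $x_i=p_i+y_i$ as in Lemma 4.1, and define $h_i>0$ by
$$h_i^2=\|p_i\|^2+\rho\|y_i\|^2=\rho+(1-\rho)\|p_i\|^2 .$$

**Few vertices are bad.** Call $i$ *bad* if $c_i\le0$ or $c_i^2<h_i^2-2\eta$. At most $N$ vertices meet the first condition. A vertex meeting the second has $c_i<1$, so its $x_i$ was not extended. The vectors $y_i$ of all such vertices thus lie in a projection of $\mathbb R^d$.

Suppose two such vertices are unrelated and lie in one cell. Then
$$(\|y_i\|-\|y_j\|)^2\le\big|\|y_i\|^2-\|y_j\|^2\big|=\big|\|p_i\|^2-\|p_j\|^2\big|\le2\eta,$$
and so
$$\begin{aligned}
y_i\cdot y_j&<\tfrac12(c_i^2+c_j^2)-\tfrac12(\|p_i\|^2+\|p_j\|^2)+\tfrac12\eta^2\\
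&<\tfrac\rho2(\|y_i\|^2+\|y_j\|^2)-2\eta+\tfrac12\eta^2\ <\ \rho\|y_i\|\|y_j\|.
\end{aligned}$$
The packing bound allows at most $N$ of them in each cell. In total, at most $(Q+1)N$ vertices are bad.

**Geometry of the remaining pairs.** Let $(i,j)\in H$ have no bad endpoint. Since $\rho\le h_i^2\le1$, we have $c_i^2\ge(1-s^3)h_i^2$, and likewise for $j$. By Cauchy–Schwarz,
$$x_i\cdot x_j>c_ic_j\ge h_ih_j-s^3\ge\rho+(1-\rho)\|p_i\|\|p_j\|-s^3 .$$
Put $\mu=\frac12(\|y_i\|^2+\|y_j\|^2)$. Then $1-2\mu\le\|p_i\|\|p_j\|\le1-\mu$. It follows that
$$y_i\cdot y_j\ge\rho\mu-s^3,\qquad\|x_i-x_j\|^2\le4(\mu+s^2).\tag{6}$$

**The recursion.** Split $W$ by a random hyperplane through the origin. Any two vertices are separated with probability $\frac1\pi\arccos(x_i\cdot x_j)$. This lies between $(1-x_i\cdot x_j)/\pi$ and $\|x_i-x_j\|/2$.

Apply the claim for $T-1$ to both sides. Let $U'$ be the expectation of the resulting block diagonal matrix, and let $\xi_i'$ be the expected errors. Since $m>2N\ge6$, the expected number of separated ordered pairs is at least $(m^2-m)/\pi\ge m^2/4$. Hence
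$$\sum_{i,j}|U'_{ij}|\le\tfrac34\theta_{T-1}m^2.$$
For a pair as in (6), the upper bound on the separation probability gives
$$U'_{ij}\ge\rho-\sqrt{\mu+s^2}-\xi_i'-\xi_j'.$$

Now define
$$U_{ij}=\frac{y_i\cdot y_j+s^2U'_{ij}}{\sqrt{(\|y_i\|^2+s^2)(\|y_j\|^2+s^2)}} .$$
This matrix is positive semidefinite with diagonal at most $1$, and
$$\sum_{i,j}|U_{ij}|\le\frac{m^2}{s^2\sqrt L}+\tfrac34\theta_{T-1}m^2\le\theta_Tm^2 .$$
For a pair as in (6), the numerator is at least
$$\rho(\mu+s^2)-s^3-s^2\sqrt{\mu+s^2}-s^2(\xi_i'+\xi_j')\ \ge\ (\rho-2s)(\mu+s^2)-s^2(\xi_i'+\xi_j').$$
The denominator lies between $s^2$ and $\mu+s^2$. Therefore $U_{ij}\ge\rho-2s-\xi_i'-\xi_j'$.

Set $\xi_i=\xi_i'+s$, and add a further $2$ if $i$ is bad. Pairs with a bad endpoint then satisfy the claim because $U_{ij}\ge-1$. The two sides of the cut and the new errors give
$$\sum_i\xi_i\le(T-1)sm+4(2^{T-1}-1)(Q+1)N+sm+2(Q+1)N,$$
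which is the required bound. This completes the induction.

Apply the claim to all undiscarded vertices, with $T$ large and $s=T^{-2}$. Let the $u_i$ have Gram matrix $U$, and give discarded vertices $u_i=0$ and $\xi_i=1$. Since $N=o(n)$, letting $T\to\infty$ sufficiently slowly proves the lemma. ∎

*Proof of Theorem 2.3(ii).* Apply Lemma 4.3 to the vectors of Lemma 5.2. For every triple with $(i,j)\in H$,
$$(\rho-a_{iC}a_{jC})^+\le(u_i\cdot u_j-a_{iC}a_{jC})^++\xi_i+\xi_j.$$
Applying $\langle\cdot\rangle$ to the right side gives $o(1)$. ∎
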